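# The Single Neuron Is Complete for Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the misclassifications of a neuron with weights 0 or 1 is known to be complete for all polynomially bounded minimization problems, under transformations which preserve the cost exactly. We ask which problems can be transformed in this way to a neuron with *real* weights. For randomized transformations we give a full answer: they are precisely the problems in which an optimal solution of cost k can be recovered from O((k+1) log |I|) bits, where |I| is the input length. Boolean examples with three ones suffice, and the neuron may be replaced by a 1-decision list. Hence a Boolean concept class is properly PAC learnable iff its minimizing disagreement problem transforms to that of a single neuron. The result extends to heuristical learning and, up to an additive constant, to sigmoidal neurons with reject. It does not extend to monomials unless the W-hierarchy collapses under randomized reductions: for decision lists with d alternating blocks, the problem is W[2d]-complete.

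## 1 Introduction

A neuron with weights $w_1,\dots,w_n$ and threshold $\tau$ accepts a vector $x$ iff

$$w_1x_1+\dots+w_nx_n\ge\tau .$$

Robust training asks for weights which misclassify as few examples of a given sample as possible. Höffgen, Simon and Van Horn [19] studied this problem, MinDis(Halfspaces), by means of *cost-preserving* transformations. Such a transformation leaves the optimum unchanged, and every solution of the new instance yields a solution of the old one of no greater cost.

For weights restricted to 0 and 1, they located the problem exactly: it is complete for the class MIN PB of polynomially bounded minimization problems. For real weights they proved a lower bound. Hitting Set transforms to MinDis(Halfspaces), and the same samples work for 1-decision lists and for monomials. None of these three problems is MIN PB-complete unless P = NP, because one can decide in polynomial time whether the optimum is zero.

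Which minimization problems, then, can be expressed as the training of a neuron with real weights? There is one evident obstruction. A halfspace with $k$ errors on $m$ examples can be named with about $k\log m$ bits: list the errors and leave the rest to linear programming. Any problem which transforms to MinDis(Halfspaces) inherits such short descriptions of its optimal solutions. We call a problem with this property *concise*.

Our main result is that there is no other obstruction. Every concise problem has a randomized cost-preserving transformation to MinDis(Halfspaces), and even to MinDis(1-DL). This has several consequences.

- The minimizing disagreement problem of *every* learnable class transforms to that of a neuron, with the number of errors unchanged. In particular, halfspaces transform to 1-decision lists.
- A neuron with $n$ binary weights can be simulated by one with real weights at an additive price of $\lceil n/\log n\rceil$ errors. Under the randomized Exponential Time Hypothesis, this order of magnitude is optimal.
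- Under the same hypothesis, distinguishing $k$ errors from $m^{\delta}$ errors takes time $m^{\Omega(k)}$, where $\delta>0$ does not depend on $k$. Exhaustive search solves the exact problem in time $m^{k+O(1)}$.

Monomials, which [19] treats together with the other two classes, turn out to behave differently. All even levels of the W-hierarchy appear between them and the 1-decision lists.

The proof of the main result writes a solution of cost $k$ as a path of length $k$ in a randomly colored tree, and charges one misclassification for each color on the path. A hypothesis with polynomially many errors then pays for only polynomially many paths, and the sample can check each of these separately. No PCP theorem is used.

Section 2 defines concise problems and relates them to learnability. Section 3 expresses implications by pairs of examples. Section 4 proves the completeness theorem and its consequences. Section 5 treats monomials and decision lists with few blocks, and Section 6 treats one-sided errors and rejects. Section 7 discusses earlier work and open problems.

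## 2 Concise Solutions and Minimization

Logarithms are binary, and $[N]=\{1,\dots,N\}$. We identify a Boolean vector with the set of coordinates at which it is 1. We use the following notions, most of them from [19].

- A *sample* is a finite multiset of positive (label 1) and negative (label 0) examples, in which no example has both labels. Examples for Halfspaces are integer vectors.
- A *1-decision list* (1-DL) is a sequence of pairs (literal, label), followed by a default label. An example receives the label of the first literal which it satisfies, or the default if there is none.
- A Boolean function is *unate* if it is nondecreasing or nonincreasing in each coordinate. On Boolean vectors, every 1-DL is a halfspace [19, Lemma 4.6], and every halfspace is unate.
- A class is *learnable* if it is PAC learnable in polynomial time by hypotheses from the class itself.
- **MinDis**($H$).
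  Input: A sample $S$.
  Objective: Find $h\in H$ with the fewest misclassifications on $S$.
- A minimization problem with nonnegative integer costs belongs to **MIN PB** if solutions have polynomial length, feasibility and cost are computable in polynomial time, and some feasible solution of polynomially bounded cost can be found in polynomial time.

We consider only classes $H$ for which MinDis($H$) lies in MIN PB. Instances $I$ are binary strings of length $|I|\ge 2$, and $\mathrm{opt}(I)$ is the minimum cost.

- A *cost-preserving transformation* from $\Pi$ to $\Pi'$ consists of two polynomial-time maps. The first maps $I$ to an instance $I'$ with $\mathrm{opt}(I')=\mathrm{opt}(I)$. The second maps $I$ and any solution of $I'$ to a solution of $I$ of no greater cost. We write $\Pi\le^{cp}\Pi'$.
- In a *randomized* cost-preserving transformation, both maps also read a common random string $\rho$ of polynomial length. For each $I$, with probability at least $1-4^{-|I|}$, the above requirements must hold for all solutions of $I'$ at once. We write $\Pi\le^{cp}_{r}\Pi'$.

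By the union bound, one string $\rho$ works for all instances of a given length. A randomized transformation can therefore be made deterministic with polynomial advice. Notice also that the second map guarantees $\mathrm{opt}(I)\le \mathrm{opt}(I')$, so only the reverse inequality needs a separate proof.

The central definition is the following.

- A problem in MIN PB is *concise* if there are a constant $c$ and a polynomial-time *decoder* Dec with this property. For every $I$, with probability at least $1/2$ over a random string $\rho$ of polynomial length, there is a binary string $z$ with
$$|z|\le c\,(\mathrm{opt}(I)+1)\log|I|$$
such that $\mathrm{Dec}(I,\rho,z)$ is an optimal solution.
- **MIN CS** is the class of concise problems. A problem in MIN CS is *MIN CS-complete* if every concise problem transforms to it under $\le^{cp}_r$.

The failure probability of a decoder can be lowered to $4^{-|I|}/2$. Take $2|I|+1$ independent random strings, and let $O(\log|I|)$ additional bits of $z$ select one of them. We always assume that this has been done.

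**Lemma 2.1** *If $\Pi\in$ MIN PB, $\Pi\le^{cp}_r\Pi'$ and $\Pi'$ is concise, then $\Pi$ is concise.*

**Proof.** Compute $I'$, apply the decoder of $\Pi'$, and map its output back. The length bound carries over because $\mathrm{opt}(I')=\mathrm{opt}(I)$ and $\log|I'|=O(\log|I|)$. The two failure probabilities add up to less than $1/2$. □

**Theorem 2.2**

1. *MinDis(Halfspaces) and MinDis(1-DL) are concise.*
2. *Let $H$ be a class of concepts on $\{0,1\}^n$ with descriptions of length polynomial in $n$. Then MinDis($H$) is concise iff $H$ is learnable.*

**Proof.** Let the sample have $m$ examples, and let $z$ list the positions of those misclassified by an optimal hypothesis. The decoder deletes them and looks for a hypothesis consistent with the rest. Any such hypothesis is optimal.

For halfspaces it is found by linear programming, and for 1-DL by Rivest's algorithm [27]. For a learnable class we proceed as in [26]. We run the learner on a distribution which gives each remaining example probability at least $1/(2m)$, with accuracy $1/(2m+1)$ and confidence $1/2$.

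Conversely, let MinDis($H$) be concise. On a sample with optimum 0, we try all strings $z$ of length at most $c\log|I|$. This finds a consistent hypothesis in polynomial time with probability at least $1/2$, and repetition makes failure as unlikely as desired. Hence $H$ is learnable by Occam's razor [5]. □

It is convenient to have descriptions whose length *equals* the cost. We write $[N]^{\le B}$ for the set of words of length at most $B$ over $[N]$, and $\Lambda$ for the empty word.

**Lemma 2.3** *Let $\Pi$ be concise. There are polynomially bounded integers $N,B\ge1$, computable from $|I|$ in polynomial time, and a polynomial-time map which assigns to $I$, $\rho$ and each $u\in[N]^{\le B}$ a feasible solution $\mathrm{sol}(u)$ of cost at most $B$, such that the following holds. With probability at least $1-4^{-|I|}/2$, some word $u$ satisfies*

$$\mathrm{cost}(\mathrm{sol}(u))=|u|=\mathrm{opt}(I).$$

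**Proof.** Let $y_0$ be the feasible solution provided by the definition of MIN PB, and let $B$ be the polynomial bound on its cost. As letters we take the binary strings of length at most $b=\lceil 2c\log|I|\rceil$, including the empty string.

Let $y_1$ be the cheapest among $y_0$ and the feasible outputs of the decoder on single letters. To compute $\mathrm{sol}(u)$, run the decoder on the concatenation of the letters of $u$. Return the result if it is feasible and cheaper than $y_1$, and return $y_1$ otherwise.

Let $k=\mathrm{opt}(I)$, and let $z$ be a short description of an optimal solution. If $k\ge1$, then $|z|\le kb$, so $z$ is a concatenation of exactly $k$ letters. If $k=0$, then $z$ is a single letter. In that case $y_1$ is optimal and we take $u=\Lambda$. □

## 3 Implications and Halfspaces

Our intermediate problem is an acyclic version of Min Horn Deletion [22], with the truth values exchanged. Let $G$ be a finite, linearly ordered set of *nodes*.

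- An *implication* $P\to A$ consists of sets $P,A\subseteq G$, not both empty, with $|P|\le1$ and $|A|\le2$. If $P=\{g\}$, all elements of $A$ must precede $g$.
- A set $U\subseteq G$ *violates* $P\to A$ if $P\subseteq U$ and $A\cap U=\emptyset$. Otherwise it *satisfies* the implication.
- **MinImp.**
  Input: $G$ and a multiset $E$ of implications.
  Objective: Find $U\subseteq G$ which violates the fewest members of $E$.

**Lemma 3.1** *If a collection of implications can be satisfied simultaneously, then a satisfying set can be found in polynomial time. In particular, MinImp is concise.*

**Proof.** Go through the nodes in increasing order. Put $g$ into $U$ unless some implication $\{g\}\to A$ has $A\cap U=\emptyset$. This satisfies all implications with $P\neq\emptyset$. By induction, $U$ contains every satisfying set, so it also satisfies those with $P=\emptyset$. A decoder therefore needs only the list of implications violated by an optimal solution. □

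- We call a sample *simple* if it is a set of Boolean vectors with at most three ones each, and some hyperplane contains all positive and no negative examples. (In the terminology of [19], it is Hyperplanes-legal.)

**Theorem 3.2** *Let $H$ be any class which, on Boolean vectors, contains 1-DL and consists of unate functions. Then MinImp $\le^{cp}$ MinDis($H$). The sample produced is simple and does not depend on $H$. Its optimum is attained by a 1-DL which errs only on positive examples.*

**Proof.** There is one coordinate for each node and one for each member of $E$. Repeated implications receive different coordinates. For $e=(P\to A)$, the sample contains

$$\text{the positive example } x_e^+=\{e\}\cup P\qquad\text{and the negative example } x_e^-=\{e\}\cup A .$$

Since $P\ne A$, all these vectors are distinct. Give the nodes distinct powers of two as weights, and choose the weight of $e$ so that $w\cdot x_e^+=0$. Then $w\cdot x_e^-\ne0$. Thus the sample is simple.

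*From a set to a list.* Given $U$, we first list the nodes of $U$ in increasing order, with label 0. We then list the remaining nodes in *decreasing* order, with label 1. Each coordinate $e=(P\to A)$ is inserted as follows.

1. Suppose that $A\cap U\neq\emptyset$, and let $a$ be the smallest element of this intersection. Then $a$ is listed before all other nodes of $P\cup A$. We insert $(e,1)$ between $a$ and the next node. Now $a$ decides $x_e^-$ and $e$ decides $x_e^+$, both correctly.
2. Suppose that $A\cap U=\emptyset$ and $P=\{g\}$ with $g\notin U$. Then $g$ is listed before all nodes of $A$. We insert $(e,0)$ between $g$ and the next node. Now $g$ decides $x_e^+$ and $e$ decides $x_e^-$, both correctly.
3. Otherwise $U$ violates $e$. We put $(e,0)$ at the front of the list. Of the two examples, only $x_e^+$ is misclassified.

The number of errors thus equals the number of violated implications.

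*From a hypothesis to a set.* Let $h$ be unate, and let $U$ be the set of nodes in which $h$ is nonincreasing. Suppose that $U$ violates $e=(P\to A)$. We pass from $x_e^+$ to $x_e^-$ by switching off $P\subseteq U$ and switching on $A\subseteq G\setminus U$. Neither step decreases $h$. Hence $h(x_e^-)\ge h(x_e^+)$, and one of the two examples is misclassified.

It follows that the implications on whose two examples $h$ is correct can be satisfied simultaneously. Lemma 3.1 finds a set which satisfies them. Its cost is at most the number of errors of $h$. □

A *monotone circuit* $F$ consists of inputs, constants, and AND and OR gates of fan-in two. We write $F(X)$ for its output when exactly the inputs in $X$ are 1.

**Lemma 3.3** *From a monotone circuit $F$ and an integer $B\ge1$, given in unary, one can construct in polynomial time an instance of MinImp whose nodes include the inputs of $F$, such that:*

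1. *If $F(X)=1$, then some set of nodes has cost $|X|$.*
2. *If $U$ has cost $k<B$, then the set $X$ of inputs in $U$ satisfies $|X|=k$ and $F(X)=1$.*

**Proof.** The nodes are those of $F$, in topological order. Each input $i$ contributes one copy of $\{i\}\to\emptyset$. We add $B$ copies of each of the following:

- $\{g\}\to\{a\}$ and $\{g\}\to\{b\}$, for each gate $g=a\wedge b$;
- $\{g\}\to\{a,b\}$, for each gate $g=a\vee b$;
- $\{g\}\to\emptyset$, for each constant $g=0$;
- $\emptyset\to\{o\}$, for the output node $o$.

For (1), take the nodes which evaluate to 1 on $X$. For (2), note that $U$ violates none of the repeated implications. By induction, every node of $U$ evaluates to 1 on $X$, and $U$ contains the output. □

## 4 Completeness and Halfspaces

By Section 3, it remains to build a monotone circuit in which a word of length $k$ is presented by switching on exactly $k$ inputs. The difficulty is that a monotone circuit must also accept supersets. A set of $2k$ inputs might mix several descriptions, none of them valid, and it must not be accepted for that reason. We need protection against mixtures of up to $B$ inputs, in size polynomial in $B$, without using even one more input for a valid word.

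Let $\chi:[N]^{\le B}\to[Q]$ be a coloring of the words.

- The *mark* of a nonempty word $u$ is the pair $(|u|,\chi(u))\in[B]\times[Q]$.
- Given $X\subseteq[B]\times[Q]$, a word is *alive in $X$* if the marks of all its nonempty prefixes belong to $X$. The empty word is always alive.

The prefixes of a word have distinct marks. So a word $u$ is alive in some set of size $|u|$, and in no smaller one.

We number the words by $\nu(\Lambda)=0$ and $\nu(ua)=(N+1)\nu(u)+a$. This numbering is injective. Fix $s=O(B\log(N+1)+\log Q)$ with $2^s\ge\max\{(N+1)^B,Q\}$.

**Lemma 4.1** *Let $\kappa\ge1$ be an integer, let $Q$ be the smallest power of two with $Q\ge12NB$, and let $T=B\log Q+\kappa$. In time polynomial in $N$, $B$ and $\kappa$, one can sample a circuit computing a coloring $\chi$ such that, with probability at least $1-2^{-\kappa}$, every set $X$ of at most $B$ marks has at most $T$ alive words.*

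**Proof.** Take $s$ of the form $2\cdot3^j$, so that $\mathrm{GF}(2^s)$ is given by the irreducible polynomial $Y^s+Y^{s/2}+1$. Choose a uniformly random polynomial of degree less than $T$ over this field. Let $\chi(u)$ be given by the first $\log Q$ bits of its value at $\nu(u)$. The colors of any $T$ distinct words are then uniform and independent.

Suppose that some $X$ with $|X|\le B$ has more than $T$ alive words. The alive words are closed under taking prefixes. So there is a prefix-closed set consisting of $\Lambda$ and exactly $T$ nonempty words, and a set of $B$ colors which contains the colors of these $T$ words.

Such a prefix-closed set can be described in breadth-first order, by stating which of the $N$ children of each of its $T+1$ words are present. The number of these sets is therefore at most

$$\binom{N(T+1)}{T}\le (2eN)^T\le(6N)^T .$$

There are at most $Q^B$ sets of $B$ colors. Hence the failure probability is at most

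$$Q^B\,(6N)^T\,(B/Q)^T\le Q^B\,2^{-T}=2^{-\kappa}.\qquad\square$$

The next lemma says that a monotone circuit can examine the alive words one at a time, provided that there are few of them.

**Lemma 4.2** *Suppose we are given $N,B,Q,T$ in unary, and Boolean circuits which compute from $\nu(u)$ the color $\chi(u)$ and a predicate "$u$ is valid". One can construct in polynomial time a monotone circuit $F$ with inputs $[B]\times[Q]$ such that, for all $X$:*

1. *If some valid word is alive in $X$, then $F(X)=1$.*
2. *If $F(X)=1$ and at most $T$ words are alive in $X$, then one of them is valid.*

**Proof.** A *register* has two wires $(j,0)$ and $(j,1)$ for each bit position $j$. It *covers* a bit string $z$ if all wires $(j,z_j)$ are 1. It *holds* $z$ if, in addition, all other wires are 0.

By De Morgan's laws, every Boolean circuit $C$ has a monotone *double-rail version* of linear size, which maps a register holding $z$ to a register holding $C(z)$. Being monotone, it also maps a register covering $z$ to one covering $C(z)$.

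For each of the first $sT^2$ primes $p$, we build a table of cells $(i,v)$, where $0\le i\le B$ and $v\in\mathbb Z_p$. A cell consists of a *flag* wire and a register of $s$ bits. We say that the word $u$ *belongs to* the cell $(|u|,\ \nu(u)\bmod p)$. The cell $(0,0)$ has flag 1 and holds $\nu(\Lambda)$. In the other cells of row 0, all wires are 0.

Row $i$ is computed from row $i-1$ in two steps.

*Extension.* For each cell $(i-1,v)$, with flag $f$, and each letter $a$, we form a *candidate*. Apply to the register of the cell the double-rail version of a circuit which maps $\nu(u)$ to $\nu(ua)$ and to the $Q$ truth values of "$\chi(ua)=c$", $c\in[Q]$. The first part of the output is the register of the candidate. Let $t_c$ be the wire for the answer "true" to "$\chi(ua)=c$". The flag of the candidate is

$$f\wedge\bigvee_{c\in[Q]}\bigl(t_c\wedge X_{i,c}\bigr),$$

where $X_{i,c}$ is the input for the mark $(i,c)$.

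*Collection.* The cell $(i,v')$ receives the candidates $(v,a)$ with $(N+1)v+a\equiv v'\pmod p$. Its flag is the OR of their flags. Each wire of its register is the OR, over these candidates, of the corresponding wire ANDed with the candidate's flag.

A cell *succeeds* if its flag is 1 and the double-rail version of the validity circuit, applied to its register, sets the wire for "valid" to 1. Define

$$F=\bigwedge_p\ \bigvee_{i,v}\ [\text{cell }(i,v)\text{ of table }p\text{ succeeds}].$$

The primes used are polynomially bounded, so $F$ has polynomial size.

To prove (1), we claim that in every table the cell of an alive word $u$ has flag 1 and covers $\nu(u)$. This is true for $\Lambda$. If it is true for $u$ and $ua$ is alive, then the corresponding candidate covers $\nu(ua)$ and has $t_{\chi(ua)}=1$. Its flag is therefore 1, and it is collected by the cell of $ua$. This proves the claim. The cell of a valid alive word thus succeeds in every table.

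To prove (2), consider the product of $|\nu(u)-\nu(u')|$ over all unordered pairs of distinct alive words. It is positive and smaller than $2^{sT^2}$, so one of our primes $p$ does not divide it. In the table of this prime, at most one alive word belongs to each cell.

**Claim** In this table, a cell has flag 1 iff an alive word $u$ belongs to it, and in that case it holds $\nu(u)$.

The claim is true for row 0. Assume it for row $i-1$. Candidates formed from a cell with flag 0 have flag 0. A candidate formed from the cell of an alive word $u$ and a letter $a$ is computed exactly. It holds $\nu(ua)$, and its flag is 1 iff $ua$ is alive. So the candidates with flag 1 correspond bijectively to the alive words of length $i$, and each is collected by the cell to which its word belongs. No cell collects two of them. This proves the claim for row $i$.

Since $F(X)=1$, some cell of this table succeeds. It holds $\nu(u)$ for an alive word $u$, so the validity circuit is evaluated exactly and $u$ is valid. □

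**Theorem 4.3** *MinImp is MIN CS-complete.*

**Proof.** Let $\Pi$ be concise, and let $I$ be an instance. Take $N$, $B$ and sol from Lemma 2.3, and call a word $u$ *valid* if

$$\mathrm{cost}(\mathrm{sol}(u))\le|u| .$$

A circuit for this predicate can be computed from $I$ and $\rho$ in polynomial time. Choose $\chi$ by Lemma 4.1 with $\kappa=2|I|+1$. Build $F$ by Lemma 4.2, and let $I'$ be the instance which Lemma 3.3 constructs from $F$ and $B$. With probability at least $1-4^{-|I|}$, the conclusions of Lemmas 2.3 and 4.1 both hold. We assume this from now on.

There is a valid word of length $\mathrm{opt}(I)$. The marks of its nonempty prefixes form a set $X$ with $|X|=\mathrm{opt}(I)$ and $F(X)=1$. Hence $\mathrm{opt}(I')\le\mathrm{opt}(I)$.

Now let $U$ be a solution of $I'$ of cost $k$. If $k\ge B$, we return $\mathrm{sol}(\Lambda)$, which costs at most $B$. Otherwise Lemma 3.3 gives a set $X$ with $|X|=k<B$ and $F(X)=1$. At most $T$ words are alive in $X$, and breadth-first search lists them in polynomial time. By Lemma 4.2, one of them, say $u$, is valid. We return $\mathrm{sol}(u)$, whose cost is at most $|u|\le|X|=k$. (To keep the running time polynomial for bad random strings as well, we abandon the search after $T$ words.) □

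We can now state the main result.

**Theorem 4.4** *For a problem $\Pi$ in MIN PB, the following are equivalent:*

1. *$\Pi$ is concise.*
2. *$\Pi\le^{cp}_r$ MinDis(Halfspaces).*
3. *$\Pi\le^{cp}_r$ MinDis(1-DL).*

*If they hold, one transformation serves for all classes between 1-DL and the unate functions, and it produces only simple samples.*

**Proof.** Theorems 4.3 and 3.2 show that (1) implies (2), (3) and the last assertion. Each of (2) and (3) implies (1) by Theorem 2.2 and Lemma 2.1. □

**Corollary 4.5**

1. *MinDis(Halfspaces), for arbitrary integer examples, has a randomized cost-preserving transformation to MinDis(1-DL) on simple samples.*
2. *A class $H$ of Boolean concepts with descriptions of polynomial length is learnable iff MinDis($H$) $\le^{cp}_r$ MinDis(Halfspaces).*

**Proof.** Combine Theorems 2.2 and 4.4. □

For instance, (2) applies to parities, to polynomial threshold functions of fixed degree, and to CNF formulas and decision lists of fixed width.

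The next two corollaries use the *randomized Exponential Time Hypothesis* (rETH; cf. [20]). It asserts that, for some $0<\sigma\le1$, no bounded-error algorithm decides 3SAT on $v$ variables in time $O(2^{\sigma v})$.

For a problem $\Pi$, let $\Pi+\lambda$ be the same problem with $\lambda$ added to every cost. Let BTF be the class of neurons on $\{0,1\}^n$, $n\ge2$, with weights 0 or 1.

**Corollary 4.6** *Let $\lambda(n)$ be a polynomially bounded nonnegative integer, computable in polynomial time. The relation*

$$\mathrm{MinDis(BTF)}+\lambda(n)\ \le^{cp}_r\ \mathrm{MinDis(Halfspaces)}$$

*holds if $\lambda(n)=\Omega(n/\log n)$. Under rETH, it fails if $\lambda(n)=o(n/\log n)$.*

**Proof.** A hypothesis from BTF is described by $n+O(\log n)$ bits. In the first case, the shifted problem is therefore concise.

In the second case, consider a 3CNF formula on $v$ variables. We use a simplified form of the gadget in [19, Lemma 5.4]. The $n=2v+2$ coordinates are the literals and two further coordinates $a,b$. The negative examples are $\{a\}$, $\{b\}$ and all pairs of complementary literals. The positive examples are $\{a,b\}$ and $C\cup\{a\}$ for each clause $C$.

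Consistency forces $w_a=w_b=1$ and $1<\tau\le2$. So a consistent hypothesis exists iff the formula is satisfiable. If the shifted problem were concise, we could find such a hypothesis by trying all descriptions of length $O((\lambda(n)+1)\log n)=o(v)$. This contradicts rETH. □

**Corollary 4.7** *Assume rETH. There is $\delta>0$ such that, for every fixed $k\ge1/\delta$, no bounded-error algorithm running in time $O(m^{\delta k})$ distinguishes the following two kinds of simple samples of size $m$:*

- *some 1-DL makes at most $k$ errors;*
- *every unate function, and hence every halfspace, makes at least $m^{\delta}$ errors.*

**Proof.** Consider the following problem. An instance consists of a 3CNF formula on $v$ variables and an integer $k$, padded to a length $L\ge k$ with $v\le k\log L$. Satisfying assignments are solutions of cost $k$, and there is one dummy solution of cost $L$. This problem is concise. Its transformation from Theorem 4.4 runs in time $L^a$ for an absolute constant $a$. Put $\delta=\sigma/a$.

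Fix $k\ge1/\delta$. For large $v$, we can pad a formula to length $L=2^{\lceil v/k\rceil}$. If it is satisfiable, the resulting sample has optimum $k$. Otherwise the optimum is $L\ge m^{1/a}\ge m^\delta$. An algorithm as in the statement would thus decide 3SAT in time $L^a+O(L^{a\delta k})=O(2^{\sigma v})$. □

Finally, the number three in the definition of simple samples is best possible.

**Theorem 4.8** *Unless RP = NP, MinDis(Halfspaces) restricted to Boolean examples with at most two ones is not MIN CS-complete.*

**Proof.** Introduce a dummy index 0 with $w_0=0$, so that every example is a pair $\{i,j\}$ of indices. The null vector has $i=j=0$. Substitute $v_i=w_i-\tau/2$. A sample is consistent with a halfspace iff some real vector $v$ has $v_i+v_j>0$ on the positive and $v_i+v_j<0$ on the negative examples.

Form a directed multigraph with vertices $i^+$ and $i^-$. A positive example contributes the arcs $j^-\to i^+$ and $i^-\to j^+$. A negative example contributes the reverses of these arcs. If $v$ exists, the values $\pm v_i$ increase along all arcs, so the graph is acyclic. Conversely, a topological numbering $\pi$ yields the solution $v_i=\pi(i^+)-\pi(i^-)$.

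Thus the minimum feedback arc set has size at most twice the optimum, and any feedback arc set yields a halfspace of no greater cost. Minimum feedback arc set can be approximated within $O(\log n\log\log n)$ in polynomial time [12], so the same holds for our problem.

Now consider the concise problem in which the satisfying assignments of a formula $I$ cost $|I|$ and a dummy solution costs $|I|^2$. Completeness would let us approximate it within a polylogarithmic factor. This would find satisfying assignments in randomized polynomial time. □

## 5 Completeness and Shallow Decision Lists

We now look at the classes between monomials and 1-DL. Fix $d\ge1$, and put $\ell_j=(d-j)\bmod 2$ for $0\le j\le d$.

- $\mathrm{DL}_d$ is the class of 1-decision lists which consist of $d$ blocks, possibly empty, followed by the default label 1. All entries of block $j$ have the label $\ell_j$.
- **MMSA**$_t$ (minimum monotone satisfying assignment).
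  Input: A satisfiable monotone formula with at most $t$ alternating layers of AND and OR gates of unbounded fan-in, with an AND at the top.
  Objective: Find a satisfying assignment with the fewest ones.

$\mathrm{DL}_1$ is the class of monomials, where we count the empty concept as a monomial. The classes $\mathrm{DL}_d$ increase with $d$, and their union is 1-DL. For $d=1$, the next theorem is essentially the known relation between learning disjunctions and Red-Blue Set Cover [7, 25].

**Theorem 5.1** *For every fixed $d\ge1$, MinDis($\mathrm{DL}_d$) and $\mathrm{MMSA}_{2d+1}$ are equivalent under $\le^{cp}$.*

**Proof.** *From samples to formulas.* Introduce a variable $z_x$ for each occurrence of an example $x$, meaning that it is deleted. For each literal $l$ and each $j\le d$, define

$$\Phi_j(l)=\bigwedge_{\substack{x\text{ satisfies }l\\ \text{label}(x)\ne\ell_j}}\Bigl(z_x\vee\bigvee_{i<j}\ \bigvee_{l'\text{ satisfied by }x}\Phi_i(l')\Bigr),$$

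and let

$$\Phi=\bigwedge_{x\text{ negative}}\Bigl(z_x\vee\bigvee_{i\le d}\ \bigvee_{l'\text{ satisfied by }x}\Phi_i(l')\Bigr).$$

Here $\Phi_1(l)$ is a conjunction of variables. So $\Phi_j(l)$ has $2j-1$ layers, and $\Phi$ has $2d+1$ layers and polynomial size.

Suppose that a list from $\mathrm{DL}_d$ is consistent with the undeleted examples. By induction on $j$, $\Phi_j(l)$ is true for every literal $l$ in block $j$. Hence $\Phi$ is true.

Conversely, suppose that $\Phi$ is true, and let block $j$ consist of all $l$ for which $\Phi_j(l)$ is true. An undeleted example decided in block $j$ has label $\ell_j$, since otherwise it would have been decided earlier. An undeleted example which reaches the default is positive. So this list errs only on deleted examples.

*From formulas to samples.* Let a formula on $v$ variables be given. We eliminate constants; if the formula is constantly true, the transformation is trivial. By inserting gates of fan-in one, we arrange the gates in levels as follows:

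- the children of the top gate are OR gates of level $d$;
- the children of an OR gate of level $j$ are AND gates of level $j$;
- the children of an AND gate of level $j$ are OR gates of level $j-1$, or variables if $j=1$.

Every gate has a child. After replacing the formula by the conjunction of two copies, every variable occurs below two different OR gates of level 1. Finally, we attach to the top gate a path consisting of one OR and one AND gate of each level. Its last gate is an empty conjunction, so all gates of the path are true. Let $t$ be its AND gate of level $d$.

The coordinates are the AND gates of levels $1,\dots,d$. The sample consists of the following examples.

- Each OR gate of level $j$ gives an example with label $\ell_j$. It contains the children of the gate and, if $j<d$, its parent.
- Each variable gives an example of level 0 with label $\ell_0$. It contains the AND gates in which the variable occurs.
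- The null vector is a positive example.

We add the coordinate $t$ to every negative example of level less than $d$. The variable examples are taken once, and all others $v$ times. No vector receives both labels.

Given a satisfying assignment, let block $j$ consist of the true AND gates of level $j$. The example of a true OR gate of level $j$ is decided correctly in block $j$. The example of a false OR gate or a false variable has level less than $d$, and contains no true gate apart from an added $t$. If it is negative, $t$ decides it correctly. If it is positive, the default does. So only the examples of true variables can be misclassified.

Conversely, let $h\in\mathrm{DL}_d$. If $h$ makes at least $v$ errors, we return the all-ones assignment. Otherwise $h$ errs only on variable examples, and we set a variable to 1 iff its example is misclassified.

**Claim** For $i=1,\dots,d$, block $i$ contains no negated literal. If the example of an OR gate of level $j\ge i$ is decided in block $i$, then $j=i$ and the gate is true.

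Assume the claim for all earlier blocks. Then the null vector and all OR examples of level at least $i$ are still undecided when block $i$ is reached. A negated literal is satisfied by the null vector. It is also satisfied by some example of level $d$, since two of these have disjoint supports. These examples have opposite labels, so the literal cannot occur in block $i$.

Now let the example of an OR gate $o$ of level $j\ge i$ be decided in block $i$ by the coordinate $g$. Every OR example which contains $g$ and has the opposite label must have been decided earlier, and so has level less than $i$. Hence $g$ is not the parent of $o$, because the parent of $g$ would have level $j+1$. Nor is $g$ an added $t$, because the child of $t$ is positive and would have level $d-1\ge j$. So $g$ is a child of $o$.

If $j=1$, then $i=1$, and the examples of all variables below $g$ are misclassified in block 1. Thus $g$ is true. If $j\ge2$, the children of $g$ were decided before block $i$. This forces $j=i$, and by the induction hypothesis they were decided in block $i-1$ and are true. Again $g$ is true. In both cases $o$ is true, which proves the claim.

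The examples of level $d$ are negative, so each is decided in some block. By the claim, all OR gates of level $d$ are true. Hence the assignment satisfies the formula, and its cost is the number of errors of $h$. □

We use two standard facts about the question whether there is a satisfying assignment with at most $k$ ones, parameterized by $k$. For $\mathrm{MMSA}_{2d+1}$ it is W[2d]-complete, by the monotone collapse theorem of Downey and Fellows [9, 14]. For unrestricted monotone circuits it is W[P]-complete [1].

**Corollary 5.2** *Let $d\ge1$.*

1. *Parameterized by the number of misclassifications, MinDis($\mathrm{DL}_d$) is W[2d]-complete.*
2. *If MinDis(Halfspaces) $\le^{cp}_r$ MinDis($\mathrm{DL}_d$), then every problem in W[P] has a randomized parameterized reduction to a problem in W[2d]. In particular, MinDis(Monomials) is not MIN CS-complete unless W[P] collapses to W[2] in this sense.*

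**Proof.** Cost-preserving transformations leave the parameter unchanged, so (1) follows from Theorem 5.1. Lemma 3.3 with $B=k+1$ and Theorem 3.2 reduce the problem for monotone circuits to MinDis(Halfspaces). Together with (1), this gives (2). □

## 6 Completeness and Heuristical Learning

Two further ways of training a neuron are considered in [19]. The first, due to Pitt and Valiant [26], forbids errors on negative examples. The second forbids all errors, but allows a sigmoidal neuron to reject the examples in a stripe. The corresponding minimization problems are as follows.

- **MinMiss.**
  Input: A sample of integer vectors.
  Objective: Find a halfspace which contains no negative example and misses the fewest positive ones.
- **MinReject.**
  Input: A sample of integer vectors.
  Objective: Find $w$ and $\alpha\le\beta$ such that $w\cdot x\ge\alpha$ for all positive and $w\cdot x\le\beta$ for all negative examples. Minimize the number of *rejected* examples, which are those with $\alpha\le w\cdot x\le\beta$.

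Both problems are concise. Once the missed or rejected examples are listed, it remains to solve a system of linear inequalities.

**Theorem 6.1** *MinMiss is MIN CS-complete, even on simple samples.*

**Proof.** The optimal list in Theorem 3.2 makes no error on negative examples. So the same transformation shows MinImp $\le^{cp}$ MinMiss, and Theorem 4.3 applies. □

MinReject fails to be complete for a trivial reason: its optimum is never 1. If a single example is rejected, the sample is linearly separable, and a stripe of width zero rejects nothing. An additive constant removes this obstacle.

**Theorem 6.2** *A problem $\Pi$ in MIN PB is concise iff $\Pi+4\le^{cp}_r$ MinReject. Simple samples suffice.*

**Proof.** Adding a constant to all costs does not affect conciseness, so the "if" direction follows from Lemma 2.1. For the other direction, it suffices by Theorem 4.3 to show MinImp $+\,4\le^{cp}$ MinReject.

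Let $(G,E)$ be given. The sample consists of pairs of a positive and a negative example. Each pair has a private coordinate, written $*$. The shared coordinates are the nodes and two new coordinates $y,y'$.

| Pairs | Positive | Negative |
|---|---|---|
| one for each $P\to A$ in $E$ | $\{*,y\}\cup P$ | $\{*\}\cup A$ |
| first guard | $\{*\}$ | $\{*,y\}$ |
| second guard | $\{*\}$ | $\{*,y'\}$ |
| $\lvert E\rvert+4$ spacers | $\{*,y,y'\}$ | $\{*\}$ |

The sample is simple, by the argument in the proof of Theorem 3.2.

Consider a feasible stripe of width $\omega=\beta-\alpha$ which rejects $k$ examples. If $k\ge|E|+4$, we may return any set of nodes. Otherwise some spacer has neither example rejected, which gives $w_y+w_{y'}>\omega$. Feasibility on the guards gives $w_y,w_{y'}\le\omega$. So both weights are positive. In each guard we therefore have

$$\alpha\le w\cdot x^+<w\cdot x^-\le\beta,$$

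and all four guard examples are rejected.

Let $U=\{g\in G:w_g\le0\}$. If $U$ violates an implication, its pair satisfies $w\cdot x^+-w\cdot x^-\le w_y\le\omega$, so one of its examples is rejected. Hence $U$ violates at most $k-4$ implications.

Conversely, let $U\subseteq G$ be given. Order the nodes as in the list of Theorem 3.2. Give the $j$-th node the weight $-2^{-j}$ if it belongs to $U$, and $2^{-j}$ otherwise. For an implication $P\to A$, put

$$\Delta=\sum_{g\in P}w_g-\sum_{a\in A}w_a .$$

Then $|\Delta|<1$. If $U$ satisfies the implication, the first node of $P\cup A$ in this order lies in $A\cap U$ or in $P\setminus U$. Its contribution to $\Delta$ is positive and outweighs the others, so $\Delta>0$.

Set $\alpha=0$ and $\beta=w_y=w_{y'}=1$. We choose the private weights so that the values $(w\cdot x^+,\,w\cdot x^-)$ are

- $(0,\,1)$ for a guard;
- $(3/2,\,-1/2)$ for a spacer;
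- $(1+\Delta/2,\,-\Delta/2)$ for a satisfied implication;
- $(0,\,-1-\Delta)$ for a violated implication.

This stripe is feasible. It rejects the four guard examples and one example for each violated implication. □

## 7 Conclusions and Open Problems

Both kinds of neuron considered in [19] now have a class for which they are complete. With weights 0 and 1, a neuron expresses every problem in MIN PB. With real weights, it expresses exactly the concise ones, if randomized transformations are allowed. In this sense, a neuron is as hard to train robustly as any class that can be properly learned at all.

Most later work on robust learning measures hardness by an approximation factor. Arora, Babai, Stern and Sweedyk [4] and Amaldi and Kann [3] obtained almost polynomial factors for halfspaces and linear systems. Feldman, Guruswami, Raghavendra and Wu [13] showed that even weakly learning noisy monomials by halfspaces is NP-hard. Completeness is a different property and does not follow from results of this kind, as Corollary 5.2 shows for monomials. Parities give another example. Their minimizing disagreement problem is the nearest codeword problem, which Song recently proved NP-hard to approximate within $m^{1-\epsilon}$ (see Gao [16]). But it lies in W[2] [10], so it is not MIN CS-complete unless the collapse of Corollary 5.2 occurs.

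The closest earlier results belong to parameterized complexity. Conciseness is a polynomial-time counterpart of the bound of $f(k)\log|I|$ nondeterministic bits which characterizes W[P] [14]. Abrahamson, Downey and Fellows [1] proved W[P]-completeness for monotone circuits and for the deletion of linear inequalities, and Section 3 is in that tradition. Alekhnovich and Razborov [2], Eickmeyer, Grohe and Grüber [11], and Marx [24] introduced gaps into these problems. Marx excludes every approximation ratio that depends on $k$ alone. Guruswami, Lin, Ren and Zheng [18] study the gap problem for circuits of bounded depth.

The conjunction over a family of hash functions in Lemma 4.2, one of which must be injective, is Marx's idea. His circuit enumerates subsets of hash values, so its size is exponential in the cost. Ours hashes the alive prefixes of a description and has polynomial size for all costs at once, as a cost-preserving transformation requires. Bounds of the type of Corollary 4.7 can also be inherited from Set Cover [21, 23] through the transformation of [19], but their gaps are necessarily at most logarithmic. Our other tools are classical. The random coloring is a relative of Schulman's tree codes [28] and of the list tree codes of Braverman and Efremenko [6]. Separation modulo a small prime is as in [15], double-rail logic as in [17], and limited independence from random polynomials as in [8].

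Three questions remain open.

First, our transformation is randomized, and we do not know a uniform deterministic one. An explicit coloring with the property of Lemma 4.1, for any polynomially bounded $Q$ and $T$, would give one for all problems with a deterministic decoder.

Second, our samples are much larger than the cost bound $B$. Samples of size $B^{1+\epsilon}$, for large $B$, would raise the gap in Corollary 4.7 to almost $m$ while keeping the time bound $m^{\Omega(k)}$.

Third, the halfspaces which we construct have exponentially large weights. We do not know whether completeness persists when an optimal halfspace is promised to have an inverse polynomial margin.
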